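# Learning Does Not Imply a Settled Wage: ℓ₁-Regularized FTRL Can Cycle in a 42-Round Bargaining Game

Claude

*Autonomous unpublished manuscript*

## Abstract

When firms and candidates learn how to bargain, the fairness of the outcome is usually judged at the equilibrium they reach. Kamp and Fish (2024) showed that $\ell_1$-regularized Follow the Regularized Leader reaches a possibly unequal equilibrium in one-round bargaining, and does so from certain initial conditions in two-round bargaining. They left the general case open. We first show that convergence can fail. For every $n\ge 42$ rounds, every rational discount factor close enough to 1, and suitable arbitrarily fine grids, we construct pure initial conditions from which their algorithm enters a cycle of period 18. Ties are broken round by round toward the largest offer or threshold, as in their work. The wage has no limit, and both agents have linear regret. We then show that with at most two rounds the algorithm converges from all pure initial conditions, for every learning rate and every fixed tie-breaking order.

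## 1 Introduction

Automated tools increasingly take part in hiring and wage setting. Kamp and Fish (2024) argue that such tools can treat equally qualified people unequally through the strategies they learn. In their model, a firm and a candidate repeatedly play an $n$-round bargaining game and update their strategies by Follow the Regularized Leader (FTRL). The wage they settle on depends on the initial conditions, so identical candidates can end up with different pay.

This way of measuring disparity requires that learning settles. For the $\ell_1$ regularizer, Kamp and Fish prove that it does when $n=1$, and under three assumptions on the initial conditions when $n=2$. All of their two-round simulations converge, and they leave the full analysis of $n\ge2$ open. One might expect convergence for every $n$, since the last responder should learn to accept and earlier rounds should then stabilize in turn. We show that this expectation is correct for two rounds and false in general.

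Our first result, in Section 3, is a cycle for every $n\geq 42$. The game, the algorithm, the tie-breaking rule and the range of learning rates are those of Kamp and Fish. The discount factor must be rational and close to 1, and we choose the grid and the four pure strategies that initialize the algorithm. At every step of the cycle both agents have a profitable deviation, and the gain does not shrink as the grid is refined.

Our second result, in Section 4, removes the assumptions from the two-round theorem. Convergence holds for all pure initial conditions, grids, discount factors and learning rates, and for any fixed tie-breaking order. The smallest number of rounds at which the algorithm can fail therefore lies between 3 and 42.

Section 2 discusses earlier work, and the appendix contains the proofs.

## 2 Related Work

### 2.1 Learning in Bargaining Games

The closest work is Kamp and Fish (2024). Our Theorem 2 extends their Theorem 5, and our Theorem 1 rules out an extension to all $n$. Kamp, Liebman, and Fish (2025) prove convergence to approximate equilibrium for Euclidean FTRL in the ultimatum game. We keep the $\ell_1$ regularizer and vary the length of the game.

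### 2.2 Cycles of Fictitious Play

With the $\ell_1$ regularizer, the algorithm is fictitious play with a bonus for one strategy. Fictitious play can fail to converge in specially chosen matrix games (Shapley 1964; Foster and Young 1998), and tie-breaking can cause the failure (Monderer and Sela 1996). Heymann (2026) exhibits a limit cycle in a first-price auction. Our cycle is of the kind described by Fudenberg and Kreps (1993), where simultaneous switches keep play out of equilibrium although the empirical frequencies converge. There are also exponential lower bounds for FTRL in constructed potential games (Anagnostides et al. 2026).

These examples do not transfer directly to bargaining. Here the payoff matrix is fixed by the protocol, and a cycle must withstand every vector of offers and thresholds.

### 2.3 Convergence in Sequential Games

Xu (2016) proves that continuous-time best-response dynamics converge to an equilibrium component in generic games of perfect information. That theorem does not apply here: updates are discrete, payoffs can tie, and strategies cannot depend on rejected offers. Our convergence proof studies sets of strategies that are undominated against each other, an idea related to the self-admissible sets of Brandenburger, Friedenberg, and Keisler (2008).

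## 3 Cycling Wages via Learning

### 3.1 The Bargaining Game and the Algorithm

In the game $\mathcal G^{(n)}$, a firm $P$ and a candidate $R$ each choose a vector $s\in\mathcal S^n$, where $\mathcal S=\{0,\frac1D,\dots,1\}$. The firm proposes in odd rounds and the candidate in even rounds. The coordinate $s_k$ is the share the agent offers when proposing, and the least share it accepts when responding.

A deal occurs in the first round $k$ in which the offer $y$ is at least the threshold. The responder then gets $\delta^{k-1}y$ and the proposer gets $\delta^{k-1}(1-y)$, where $0<\delta<1$. Without a deal both get 0. The *wage* is the candidate's share.

Agent $i$ has a pure initial strategy $w_i^{(1)}$ and a pure reference point $\alpha_i$. We call these the *initial conditions*. Algorithm 1 of Kamp and Fish with $p=1$, which we call $\ell_1$-FTRL, maximizes cumulative payoff minus $\|w-\alpha_i\|_1/M$ over mixed strategies $w$, where $M$ is the learning rate.

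Since $\|w-\alpha_i\|_1=2(1-w(\alpha_i))$, this objective is linear. At each time $t\ge2$, the agent therefore plays a pure strategy with the highest *score*
$$\sum_{\tau<t}u_i\big(s,w_{-i}^{(\tau)}\big)+\frac2M\,\mathbf 1[s=\alpha_i].$$

Kamp and Fish resolve ties toward the largest offer or threshold in each round. We apply this rule in the order of the rounds, so it selects the lexicographically largest maximizer. The algorithm *converges* if play is eventually constant at a Nash equilibrium (NE).

### 3.2 Failure of Convergence

**Theorem 1.** *There is an absolute constant $\theta<1$ with the following property. Let $n\ge42$, and let $\delta\in(0,1)$ be rational with $\delta^n\ge\theta$. Then there is a positive integer $D_0$ such that, for every positive multiple $D$ of $D_0$, there are pure initial conditions from which $\ell_1$-FTRL in $\mathcal G^{(n)}$, with any $M>2D$ and lexicographically largest tie-breaking, behaves as follows.*

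1. *From time 5 on, play has period 18 and the wage has no limit.*
2. *At every time $t\ge5$, each agent can gain at least $(1-\delta)/4$ by deviating.*
3. *Each agent's regret at time $T$ is at least $(1-\delta)T/2-O(1)$.*

The cycle uses four strategies for each agent. The firm opens with a high or a low offer, and it either accepts an early counteroffer or waits:

| | accepts early | waits |
|---|---|---|
| high opening | $F_1$ | $F_2$ |
| low opening | $F_3$ | $F_4$ |

The candidate's strategies $C_1,\dots,C_4$ hold out for increasingly long times. Strategy $C_1$ accepts both openings, $C_2$ accepts only the high one, and $C_3$ and $C_4$ accept neither. One period is
$$(F_4,C_4)\to(F_1,C_1)\to\underbrace{(F_3,C_3)}_{14\text{ times}}\to(F_4,C_2)\to(F_2,C_1),$$
with agreement in rounds 40, 1, 18, 5 and 1, respectively.

### 3.3 Discussion

Backward induction fails because a late decision depends on an early one. A candidate who rejects both openings cannot condition on which was made. Holding out past round 19 helps her against $F_2$ and hurts her against $F_4$. Her last decision therefore tracks the firm's first decision, which closes a feedback loop.

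The main difficulty is to make the algorithm choose these particular strategies. Left alone, the tie-breaking rule offers the whole surplus in rounds that are never reached, which invites the opponent to wait. We use the initial conditions to prevent this. Three of them are played once and never again, but they remain in the cumulative payoffs and reward agents who keep their late offers low. They also decide which of two equally profitable rounds the firm settles in. That choice costs the firm nothing in the cycle, but it matters to the candidate.

The proof also shows that the agents' empirical frequencies converge to a mixed NE of the discretized game. An audit of each agent's frequencies would thus find an equilibrium, even though no negotiation in the cycle is at equilibrium.

## 4 Settled Wages via Dominance

### 4.1 Convergence to Nash Equilibrium

A *fixed tie-breaking order* is a strict ranking of an agent's strategies, used to choose among maximizers. The lexicographic rule is one example.

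**Theorem 2.** *Let $n\le2$. For every $\delta\in(0,1)$, $D\geq1$ and $M>0$, all pure initial conditions, and any fixed tie-breaking orders, $\ell_1$-FTRL converges to a pure NE of $\mathcal G^{(n)}$.*

### 4.2 Discussion

Theorem 2 accounts for the convergence that Kamp and Fish observe outside the assumptions of their theorem. Comparing limiting wages is always meaningful with two rounds. By Theorem 1, it needs further justification in longer games.

The example has limits. It uses exact payoff equalities, which is why $\delta$ is rational and $D$ is a multiple of $D_0$. Its initial conditions are designed, and its wage swings are of order $1-\delta$. We make no claim about typical initial conditions or about the Euclidean regularizer. Convergence for $3\le n\le41$, and for generic $\delta$, remains open.

## A Section 3 Proofs

We first define the payoffs and strategies. Two lemmas then reduce each agent's optimization to a comparison of four numbers. Finally, we follow those numbers through one period.

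### A.1 The Deals

Let $\ell_k=\delta^{k-1}$, $\eta=(1-\delta)/4$ and $\varepsilon=1/D$. Let $k_P\ge41$ be the last odd round and $k_R\ge42$ the last even round. A payoff has *level* $v$ if it equals $\frac12+\eta(v+o(1))$ as $\delta\to1$.

We use deals $1,3,5,6,18,19,22,37,40$, each named after its round. We also use a second deal $h$ in round 1 and a second deal $g$ in round 19. Deal $k$ pays the candidate $\rho_k$ and the firm $\pi_k=\ell_k-\rho_k$, where $\ell_h=\ell_1$ and $\ell_g=\ell_{19}$.

Set $\rho_{19}=\frac12$, $\rho_g=\frac12+5.75\eta$ and $\rho_{37}=\frac12+29\eta$. Define the other eight deals by
$$\pi_3=\pi_5,\qquad \pi_6=\pi_{18},\qquad \pi_{22}=\pi_{40},\tag{1}$$
$$2\pi_1+\pi_3=3\pi_h,\qquad 14\pi_{19}+\pi_{22}=15\pi_6,\tag{2}$$
$$14\rho_3+2\rho_5=16\rho_1,\qquad \rho_{22}+2\rho_{40}=3\rho_{19},\qquad \rho_6+14\rho_{18}+3\rho_{19}=2\rho_h+16\rho_1.\tag{3}$$

To solve these equations, substitute $\rho_k=\frac12+\eta r_k$. The halves cancel, leaving a linear system in the $r_k$ with a constant matrix. Its right side is linear in the numbers $(1-\ell_k)/\eta$, which tend to $4(k-1)$.

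In the homogeneous system, the first seven equations give $r_h=r_1=r_3=r_5$ and $r_{22}=r_{40}=r_6=r_{18}=0$. The last equation then gives $r_1=0$. Hence the matrix is invertible. The solution is unique, is rational for rational $\delta$, and converges as $\delta\to1$. Substitution verifies the following levels.

| deal | $h$ | 1 | 3 | 5 | 6 | 18 | 19 | $g$ | 22 | 37 | 40 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $\rho$ | 12 | 9 | 10 | 2 | 56 | 8 | 0 | 5.75 | 48 | 29 | −24 |
| $\pi$ | −12 | −9 | −18 | −18 | −76 | −76 | −72 | −77.75 | −132 | −173 | −132 |

*Table 1: Payoff levels.*

Let $x_k$ be the responder's share in deal $k$. This is $\rho_k/\ell_k$ in odd rounds and $\pi_k/\ell_k$ in even rounds. Let $q=\frac14$, and define four more shares by
$$\ell_{17}(1-z_{17})=0.9-7\eta,\qquad \ell_{39}(1-z_{39})=0.9-5\eta,$$
$$\ell_{k_P}(1-z)=0.9,\qquad \ell_{k_P}(1-z_0)=\pi_h.$$
As $\delta^n\to1$, every $x_k$ and $z_0$ tend to $\frac12$, while $z$, $z_{17}$ and $z_{39}$ tend to $0.1$. These limits are uniform in $n$.

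The proof uses finitely many strict inequalities between such limits or between combinations of levels, and this list does not depend on $n$. Fix $\theta$ so that all of them hold for the actual quantities when $\delta^n\ge\theta$. Let $D_0$ be a common denominator of all the shares, including $q$, with $1/D_0<\eta/10$. The reference bonus then satisfies $2/M<\eta/10$.

### A.2 The Strategies

We define firm strategies $F_0,\dots,F_5$ and candidate strategies $C_0,\dots,C_5$. The initial conditions are
$$w_P^{(1)}=F_0,\qquad \alpha_P=F_4,\qquad w_R^{(1)}=C_0,\qquad \alpha_R=C_5.$$
Write $a^\pm=a\pm\varepsilon$.

| round | 1 | 3 | 5 | 17 | 19 | 37 | 39 | $k_P$ | other $<17$ | other $>19$ |
|---|---|---|---|---|---|---|---|---|---|---|
| $F_0$ | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 | 0 |
| $F_1,F_5$ | $x_h$ | $x_3$ | $x_5$ | $z_{17}^-$ | $x_g$ | $x_{37}$ | $z_{39}^-$ | $z$ | $q^-$ | $q^-$ |
| $F_2$ | $x_h$ | $x_3$ | $x_5$ | $z_{17}^-$ | $x_{19}$ | $x_{37}$ | $z_{39}^-$ | $z$ | $q^-$ | $q^-$ |
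| $F_3$ | $x_1$ | $x_3$ | $x_5$ | $z_{17}$ | $x_{19}$ | $x_{19}$ | $x_{19}$ | $z_0$ | $q^-$ | $x_{19}$ |
| $F_4$ | $x_1$ | 0 | $x_5$ | 0 | $x_{19}$ | 0 | $z_{39}$ | $z_0$ | 0 | 0 |
| $C_0$ | $x_h$ | 1 | 1 | 1 | $x_{19}^+$ | $x_{19}^+$ | $x_{19}^+$ | $z_0$ | 1 | $x_{19}^+$ |
| $C_1$ | $x_1$ | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 | 1 |
| $C_2$ | $x_h$ | $x_3$ | $x_5$ | 1 | 1 | 1 | 1 | 1 | 1 | 1 |
| $C_3$ | 1 | 1 | 1 | 1 | $x_{19}$ | 1 | 1 | 1 | 1 | 1 |
| $C_4$ | 1 | 1 | 1 | 1 | 1 | $x_{37}$ | 1 | 1 | 1 | 1 |
| $C_5$ | 1 | $x_3^+$ | $x_5^+$ | $z_{17}$ | $x_g^+$ | $x_{37}^+$ | $z_{39}$ | $z$ | $q$ | $q$ |

*Table 2: Odd rounds (firm offers and candidate thresholds).*

| round | 6 | 18 | 22 | 40 | $k_R$ | other |
|---|---|---|---|---|---|---|
| $F_0$ | $x_6^+$ | $x_{18}^+$ | $x_{22}^+$ | $x_{40}^+$ | $\varepsilon$ | $q$ |
| $F_1$ | $x_6$ | 1 | 1 | 1 | 1 | 1 |
| $F_2$ | 1 | 1 | $x_{22}$ | 1 | 1 | 1 |
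| $F_3$ | 1 | $x_{18}$ | 1 | 1 | 1 | 1 |
| $F_4$ | 1 | 1 | 1 | $x_{40}$ | 1 | 1 |
| $F_5$ | 1 | 1 | 1 | 1 | 1 | 1 |
| $C_0$ | $x_6$ | 0 | $x_{22}$ | 0 | 0 | 0 |
| $C_1,\dots,C_4$ | $x_6$ | $x_{18}$ | $x_{22}$ | $x_{40}$ | $\varepsilon$ | $q^-$ |
| $C_5$ | 0 | $x_{18}$ | 0 | $x_{40}$ | $\varepsilon$ | 0 |

*Table 3: Even rounds (firm thresholds and candidate offers).*

For a firm strategy $s$, let $B(s)=u_P(s,C_0)+u_P(s,C_5)$. Reading off the first round of agreement gives the following outcomes.

| | $C_1$ | $C_2$ | $C_3$ | $C_4$ | $B$ |
|---|---|---|---|---|---|
| $F_1$ | $h$ | $h$ | 6 | 6 | $\pi_h+0.9$ |
| $F_2$ | $h$ | $h$ | 19 | 22 | $\pi_h+0.9$ |
| $F_3$ | 1 | 3 | 18 | 18 | $\pi_h+0.9-7\eta$ |
| $F_4$ | 1 | 5 | 19 | 40 | $\pi_h+0.9-5\eta$ |
| $F_5$ | $h$ | $h$ | $g$ | 37 | $\pi_h+0.9$ |

*Table 4: The deal reached by each pair, and the value of $B$.*

### A.3 Reduction to Four Strategies

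Call a firm strategy $s$ *high* if $s_1\ge x_h$, and *low* otherwise. Call it *early* if $s_6\le x_6$ or $s_{18}\le x_{18}$, and *waiting* otherwise. Classes 1, 2, 3 and 4 consist of the high early, high waiting, low early and low waiting strategies, respectively. Thus $F_j$ is in class $j$ for $j=1,\dots,4$. Inequalities between strategies are coordinatewise.

**Lemma 1.** *Suppose the candidate has played $C_0$ and $C_5$ once each, and otherwise only strategies among $C_1,\dots,C_4$.*

*(a) Within class $j$, strategy $F_j$ maximizes $B$ and the payoff against each of $C_1,\dots,C_4$. Hence it maximizes cumulative payoff.*

*(b) Every maximizer $s$ of cumulative payoff in class $j$ satisfies $s\le F_j$ in these cases: $j=1$; $j=2$ and both $C_3$ and $C_4$ have been played; $j=3$ and $C_1$ has been played.*

*(c) Every maximizer of cumulative payoff in class 1 or class 2 satisfies $s\le F_5$.*

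*Proof.* In a given round, an agent can do no better than to accept the opponent's offer or match its threshold. The payoffs available to the firm are therefore as follows.

- Each of $C_1,\dots,C_4$ makes $\pi_6,\pi_{18},\pi_{22},\pi_{40}$ available. In addition, $C_1$ allows $\pi_1$, $C_2$ allows $\pi_h,\pi_3,\pi_5$, $C_3$ allows $\pi_{19}$, and $C_4$ allows $\pi_{37}$. All other rounds give at most $\frac14$.
- Against $C_0$, rounds 1 and $k_P$ give $\pi_h$, rounds 2–5 give 0, and round 6 gives $\pi_6$. All other rounds give at most $\pi_{19}$.
- Against $C_5$, rounds 17, 39 and $k_P$ give $0.9-7\eta$, $0.9-5\eta$ and $0.9$. All other rounds give at most $\frac34$.

*Payoffs against $C_1,\dots,C_4$.* A high strategy settles with $C_1$ and $C_2$ in round 1, for at most $\pi_h$. A low strategy gets at most $\pi_1$ and $\pi_3$ from them. An early strategy settles with $C_3$ and $C_4$ by round 18, for at most $\pi_6=\pi_{18}$. A waiting strategy gets at most $\pi_{19}$ and $\pi_{22}=\pi_{40}$ from them. By Table 4 and (1), $F_j$ attains the bounds for its class.

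*Classes 1 and 2.* We have $B(s)\le\pi_h+0.9$, and $F_1$ and $F_2$ attain this. A maximizer must attain it too. This forces $s_1=x_h$ and a deal with $C_5$ in round $k_P$ at the offer $z$. All earlier offers are then below the thresholds of $C_5$, so $s\le F_5$. This proves (c). It also forces $s_{18}>x_{18}$ and $s_{40}>x_{40}$.

In class 1 it follows that $s_6\le x_6$, so $s\le F_1$. In class 2, attaining the bound against $C_3$ forces $s_{19}=x_{19}$. Attaining it against $C_4$ forces $s_{22}\le x_{22}$, because round 40 is excluded. So $s\le F_2$.

*Class 3.* If $s_6\le x_6$, the firm settles with $C_0$ by round 6. Then $B(s)\le\pi_6+0.9<B(F_3)$. Otherwise $s_{18}\le x_{18}$, so the firm settles with $C_5$ by round 18, and $B(s)\le B(F_3)$.

Equality forces a deal with $C_5$ in round 17 at $z_{17}$, and a deal with $C_0$ in round $k_P$ at $z_0$. The first bounds the offers in rounds 3–17 by those of $F_3$, and the second does the same from round 19 on. Attaining the bound against $C_1$ forces $s_1=x_1$. So $s\le F_3$.

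*Class 4.* If $u_P(s,C_5)\le0.9-5\eta$, then $B(s)\le B(F_4)$. Otherwise the firm settles with $C_5$ in round $k_P$, at an offer below $\frac14<z_0$. It then settles with $C_0$ in neither round 1 nor round $k_P$. Hence $B(s)\le\pi_{19}+0.9<B(F_4)$. ∎

Next, assign each candidate strategy $s$ to the first class whose condition it meets:

1. $s_1\le x_1$;
2. $s_1\le x_h$, or $s_3\le x_3$, or $s_5\le x_5$;
3. $s_{19}\le x_{19}$;
4. no condition.

Thus $C_j$ is in class $j$ for $j=1,\dots,4$.

**Lemma 2.** *Suppose the firm has played $F_0$ once, $F_4$ at least once, and otherwise only strategies among $F_1,\dots,F_5$.*

*(a) Within class $j$, strategy $C_j$ maximizes the payoff against each of $F_0,\dots,F_5$.*

*(b) Every maximizer $s$ of cumulative payoff in class $j$ satisfies $s\le C_j$ in these cases: $j\in\{1,3\}$; $j=2$ and both $F_3$ and $F_5$ have been played; $j=4$ and $F_5$ has been played.*

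*(c) The reference point $C_5$ has a lower score than $C_1$.*

*Proof.* Against $F_0$, round $k_R$ gives $\ell_{k_R}(1-\varepsilon)$, and all other rounds give at most $\frac34$. Each of $C_1,\dots,C_5$ attains this maximum. Any strategy that attains it has even coordinates no larger than those of $C_1,\dots,C_4$.

The payoffs above $\frac14$ available against the other strategies are as follows.

- $F_5$ allows $\rho_h,\rho_3,\rho_5,\rho_g,\rho_{37}$, and $F_1$ allows these and $\rho_6$.
- $F_2$ allows $\rho_h,\rho_3,\rho_5,\rho_{19},\rho_{22},\rho_{37}$.
- $F_3$ allows $\rho_1,\rho_3,\rho_5,\rho_{18}$, and at most $\rho_{19}$ from round 19 on.
- $F_4$ allows $\rho_1,\rho_5,\rho_{19},\rho_{40}$, and less than $\rho_{40}$ in round $k_P$.

For the last two items, round $k_P$ gives $\ell_{k_P}-\pi_h\le\ell_{41}-\pi_h$, which has level $-148$.

A class 1 strategy accepts all five openings, as $C_1$ does. It already has $s_1\le x_1$.

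A class 2 strategy gets $\rho_h$ from $F_1,F_2,F_5$ if $s_1\le x_h$. Otherwise it settles with them in rounds 2–5, for at most $\rho_3<\rho_h$. It gets at most $\rho_3$ from $F_3$ and at most $\rho_5$ from $F_4$. Attaining these bounds against $F_5$, $F_3$ and $F_4$ forces $s_1\le x_h$, $s_3\le x_3$ and $s_5\le x_5$.

A strategy in class 3 or 4 makes no deal with $F_1,\dots,F_5$ in rounds 1, 3 or 5. In class 3 it settles with all of them by round 19. Its payoffs are at most $\rho_6,\rho_{19},\rho_{18},\rho_{19},\rho_g$, respectively, and it already has $s_{19}\le x_{19}$.

In class 4 it also rejects the offer $x_{19}$ in round 19. Its payoffs are at most $\rho_6,\rho_{22},\rho_{18},\rho_{40},\rho_{37}$, respectively. Attaining the last bound forces $s_{37}\le x_{37}$.

By Table 4, $C_j$ attains every bound for its class. This proves (a) and (b). Finally, $C_5$ gets at most $\frac14$ from each of $F_1,\dots,F_5$, while $C_1$ gets more than $\frac12$. The bonus cannot close this gap, which proves (c). ∎

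### A.4 Proof of Theorem 1

At time 1 the agents play $(F_0,C_0)$. The reference points $F_4$ and $C_5$ are best responses to $C_0$ and $F_0$. The bonus makes them the unique maximizers, so the agents play $(F_4,C_5)$ at time 2. From time 3 on, the lemmas apply as long as play stays among $F_1,\dots,F_5$ and $C_1,\dots,C_4$.

Let $X_t$ list the cumulative payoffs of $F_2,F_3,F_4$ minus that of $F_1$, over times before $t$ and in units of $\eta$. Define $Y_t$ likewise for $C_2,C_3,C_4$ relative to $C_1$. By Tables 1 and 4, the increments have the following limits as $\delta\to1$.

| candidate plays | change in $X$ | firm plays | change in $Y$ |
|---|---|---|---|
| $C_1$ | $(0,3,3)$ | $F_1$ | $(0,44,44)$ |
| $C_2$ | $(0,-6,-6)$ | $F_2$ | $(0,-12,36)$ |
| $C_3$ | $(4,0,4)$ | $F_3$ | $(1,-1,-1)$ |
| $C_4$ | $(-56,0,-56)$ | $F_4$ | $(-7,-9,-33)$ |
| | | $F_5$ | $(0,-6.25,17)$ |

We claim that the trajectory is the following, where $X_t$ and $Y_t$ are again shown by their limits.

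| $t$ | $X_t$ | $Y_t$ | play |
|---|---|---|---|
| 3 | $(0,-7,-5)$ | $(-7,-9,-33)$ | $(F_5,C_1)$ |
| 4 | $(0,-4,-2)$ | $(-7,-15.25,-16)$ | $(F_5,C_1)$ |
| 5 | $(0,-1,1)$ | $(-7,-21.5,1)$ | $(F_4,C_4)$ |
| 6 | $(-56,-1,-55)$ | $(-14,-30.5,-32)$ | $(F_1,C_1)$ |
| $7+j$, $0\le j\le13$ | $(4j-56,\,2,\,4j-52)$ | $(j-14,\,13.5-j,\,12-j)$ | $(F_3,C_3)$ |
| 21 | $(0,2,4)$ | $(0,-0.5,-2)$ | $(F_4,C_2)$ |
| 22 | $(0,-4,-2)$ | $(-7,-9.5,-35)$ | $(F_2,C_1)$ |

*Table 5: The trajectory through the first period.*

Each row follows from the previous one by adding the increments. If one class leads strictly, part (b) of the relevant lemma shows that the listed strategy is its lexicographically largest maximizer. The exception is the firm's class 4, where the bonus makes $F_4$ the unique maximizer. The firm's bonus is below $0.1$ in these units, so it changes no comparison between classes. The candidate's bonus is irrelevant by Lemma 2(c).

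Three ties remain, and each is exact.

- **Times 3 and 4.** The strategies $F_1$, $F_2$ and $F_5$ have equal payoffs against everything played so far. By Lemma 1(c), the firm chooses $F_5$.
- **Time 21.** The cumulative difference between $C_2$ and $C_1$ is $14\rho_3+2\rho_5-16\rho_1=0$. Strategy $C_2$ is larger in round 1, so it is chosen.
- **Time 22.** The cumulative difference between $F_2$ and $F_1$ is $14\pi_{19}+\pi_{22}-15\pi_6=0$. They first differ in round 6, where $F_2$ is larger, so it is chosen.

This establishes Table 5.

**Periodicity.** During times 5–22, the firm plays $F_1,\dots,F_4$ with counts $(1,1,14,2)$. The candidate plays $C_1,\dots,C_4$ with counts $(2,1,14,1)$. Over these times, $F_1,\dots,F_4$ accumulate
$$3\pi_h+15\pi_6,\quad 3\pi_h+14\pi_{19}+\pi_{22},\quad 2\pi_1+\pi_3+15\pi_{18},\quad 2\pi_1+\pi_5+14\pi_{19}+\pi_{40}.$$
These are equal by (1) and (2). Likewise, $C_1,\dots,C_4$ accumulate
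$$2\rho_h+16\rho_1,\quad 2\rho_h+14\rho_3+2\rho_5,\quad \rho_6+14\rho_{18}+3\rho_{19},\quad \rho_6+14\rho_{18}+\rho_{22}+2\rho_{40}.$$
These are equal by (3).

Hence $(X_{23},Y_{23})=(X_5,Y_5)$ exactly. The hypotheses of the lemmas continue to hold, so by induction times 5–22 repeat forever. Together with part (a) of each lemma, the same equalities show that the frequencies over one period form a mixed NE.

The wage in deal $h$ has level 12. The wage in deal 18 is $\rho_{18}/\ell_{18}$, which has level 42. Both deals recur, which proves claim 1.

**Deviations.** Consider the five profiles of the cycle, in the order of Table 5. By Tables 1 and 4, the firm has deviations whose gains, in units of $\eta$, tend to $56,3,4,6,3$. The corresponding numbers for the candidate are $33,44,2,7,36$. All exceed 1, which proves claim 2.

**Regret.** Over one period, the levels of the firm's realized payoffs sum to $-1238$, compared with $-1176$ for always playing $F_1$. The candidate's sum to $114$, compared with $168$ for always playing $C_1$. Both differences exceed 36. Each agent's regret is therefore at least $36\eta$ per 18 steps, up to an additive constant. This is $(1-\delta)/2$ per step, which proves claim 3. ∎

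## B Section 4 Proofs

Let $I$ and $J$ be the sets of strategies that the firm and the candidate play infinitely often. Both are nonempty, and eventually no other strategies are played.

**Lemma 3.** *Under fixed tie-breaking orders, the following statements hold, as do those with $I$ and $J$ exchanged.*

*(a) If $s\in I$, no pure strategy is at least as good as $s$ against every member of $J$ and better against some member.*

*(b) If $s,s'\in I$ are distinct, each is strictly better than the other against some member of $J$. In particular, their payoffs differ against at least two members of $J$.*

*Proof.* If a strategy as in (a) existed, its score minus that of $s$ would tend to infinity. Then $s$ would be played only finitely often.

If (b) fails, then by (a) the two strategies have equal payoffs against all of $J$. Their score difference is eventually constant. If the constant is nonzero, the lower-scoring strategy is never chosen again. If it is zero, the lower-ranked strategy is never chosen again. Both cases contradict $s,s'\in I$. ∎

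*Proof of Theorem 2.* Let $n=2$, and take $s=(s_1,s_2)\in I$. The strategy $(s_1,0)$ is at least as good as $s$ against every opponent. By Lemma 3(a), the two have equal payoffs against $J$. So for every $r\in J$,
$$u_P(s,r)=\begin{cases}1-s_1 & \text{if } r_1\le s_1,\\ \delta r_2 & \text{if } r_1>s_1.\end{cases}$$
By Lemma 3(b), distinct members of $I$ therefore make distinct first offers.

Suppose $|I|\ge2$. Let $s$ and $s'$ make the two lowest first offers, with $s_1<s_1'$. They have equal payoffs against every $r\in J$ with $r_1>s'_1$. By Lemma 3(b), $J$ must contain two distinct strategies whose first thresholds are at most $s'_1$.

These two strategies accept the first offer of every member of $I\setminus\{s\}$. Their payoffs can therefore differ only against $s$, which contradicts Lemma 3(b) for $J$.

Hence $|I|=1$, and Lemma 3(b) then gives $|J|=1$. Play is eventually constant, and by Lemma 3(a) each agent's strategy is a best response to the other's. For $n=1$, the same argument applies with $0$ in place of $\delta r_2$. ∎
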